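# The Price of Nonparametric LLM Evaluation from Preference Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Leaderboards for large language models (LLMs) report Bradley–Terry (BT) scores, although the BT model need not hold. A nonparametric remedy is to extend these scores to arbitrary preference matrices and to estimate the extension. We determine how many additional labels this requires. The *price* of an extension is the factor by which the budget must grow to match the precision of every parametric labeling policy. For $K$ models and equal label costs, the best worst-case price is $\Theta(\log^2K)$. One score attains this order and also has price at most $9$ wherever BT holds. In comparison, the likelihood projection has price at least $\lfloor K^2/4\rfloor$, and the least-squares projection has infinite price. We also give an extension whose fitted win probabilities can all be estimated to accuracy $\varepsilon$ from $O(K\log^4K/\varepsilon^2)$ labels, in finite samples and for every preference matrix.

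## 1 Introduction

Preference-based leaderboards summarize pairwise comparisons by one rating per model, usually a BT score (Chiang et al., 2024). If BT fails, the analyst must say what the rating means. Frauen et al. (2026) do so with *generalized average ranking scores* (GARS), which apply a known function $F$ to the preference probabilities at each prompt and average over prompts. For a given $F$, they derive a debiased estimator and an optimal labeling policy. They also observe that assuming BT lowers the efficiency bound (their Appendix F).

This leaves open **how expensive it is to drop the model**. The answer depends on $F$. Many functions return the BT scores when BT holds, and their label requirements differ enormously. The difficulty comes from lopsided comparisons. A parametric analyst can avoid them by chaining close matches, whereas a nonparametric analyst must measure every comparison on which $F$ depends.

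We treat $F$ as part of the design problem. It must be fixed before the labeling policy, so that a change in sampling does not change what the leaderboard means.

Our **contributions** are: (i) an exact formula for the price of a score, valid for all design criteria at once; (ii) a new score whose price has optimal order, with a lower bound that covers nonsmooth scores and adaptive sampling; and (iii) a finite-sample procedure with a nearly linear number of labels. Table 1 summarizes the results.

| Score | Worst-case price | Labels for constant accuracy |
|---|---|---|
| Least-squares projection (Frauen et al.) | $\infty$ | no finite budget |
| Likelihood projection (Chiang et al.) | $\ge\lfloor K^2/4\rfloor$ | $\ge K^2/2$ |
| Best extension of BT (this paper) | $\Theta(\log^2K)$ | $O(K\log^4K)$ |

*Table 1. Worst case over all preference matrices, with equal costs. The last row uses two related scores (Theorems 5.2 and 6.2).*

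## 2 Related work

**LLM evaluation from preference data.** Frauen et al. (2026) is our starting point. Related work covers efficient inference under BT (Li and Li, 2025), adaptive labeling with judges (Sargent et al., 2026), and repeated comparisons under heterogeneous BT utilities (Aiyer and Shao, 2026). These papers take the target as given.

**The value of parametric assumptions.** The closest result in spirit is due to Heckel et al. (2019). When probabilities stay away from zero and one, they show that parametric models save at most logarithmic factors in actively recovering the Borda order. We study cardinal ratings, all design criteria, and unrestricted probabilities. To our knowledge, no polylogarithmic price was known for any extension of BT scores.

**Choice of estimand.** Beran (1977) constructs stable functionals that are efficient at a model. Crump et al. (2009) change an estimand to improve precision. Vansteelandt and Dukes (2022) advocate estimands that reduce to model parameters when the model holds.

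**Design and routing.** Our price formula builds on Elfving's (1952) allocation argument and the Schur test. At one fixed BT matrix, minimizing the price is a linear oblivious routing problem (Goranci et al., 2023; see also arXiv:2612.36280), or equivalently a minimal projection problem (Dilworth et al., 2023). Our main problem is nonlinear, because the noise levels change with the preferences and one function must serve all of them.

## 3 Problem setting

**Setting.** There are $K\ge3$ models, and $\mathcal E$ is the set of pairs $p=(j,k)$ with $j<k$. At prompt $x$, a label favors $j$ with probability $\mu_{jk}(x)=1-\mu_{kj}(x)\in(0,1)$. Labels are binary and conditionally independent given the prompt.

We identify a preference matrix with its log-odds $y\in\mathbb R^{\mathcal E}$, and put $y_{kj}=-y_{jk}$ and $y_{jj}=0$. Let $\sigma$ be the logistic function. Let $B$ be the incidence matrix, with rows $b_p^\top$, so that $(Br)_{jk}=r_j-r_k$. The BT model states that $y=Br$ for some $r$ in $\mathbb R^K_0=\{r:\sum_jr_j=0\}$.

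**Scores.** A *score* is a map $F:\mathbb R^{\mathcal E}\to\mathbb R_0^K$. Its GARS is $\theta=\mathbb E[F(y(X))]$, and its *fitted win probabilities* are $\sigma(F_j-F_k)$. It is *BT-consistent* if $F(Br)=r$ for all $r\in\mathbb R_0^K$. It is *symmetric* if relabeling the models permutes its coordinates.

Two examples are the least-squares and likelihood projections:
$$F^{\rm LS}_j=\frac1K\sum_ky_{jk},\qquad\sum_k\sigma(F^{\rm ML}_j-F^{\rm ML}_k)=\sum_k\sigma(y_{jk})\quad\text{for all }j.$$

**Efficiency bounds.** A *design* $\lambda\in[0,\infty)^{\mathcal E}$ specifies the expected number of labels for each pair. Values above one mean repeated labeling. Its cost is $c(\lambda)=\sum_pc_p\lambda_p$, where $c_p>0$. With $J_q=\partial F/\partial y_q$, define
$$V_F(\lambda,y)=\sum_q\frac{J_qJ_q^\top}{\lambda_q\,\sigma'(y_q)},\qquad V_{\rm BT}(\lambda,r)=\Big(\sum_p\lambda_p\,\sigma'(b_p^\top r)\,b_pb_p^\top\Big)^{+}.$$
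In the first expression, $\lambda_q=0$ is allowed only if $J_q=0$, and the term is then omitted. The second is the inverse Fisher information under BT, and requires the support of $\lambda$ to connect all models.

A *policy* assigns a design to each prompt. In our setting, the covariance in Theorem 5.1 of Frauen et al. and its counterpart under contextual BT are
$$\Sigma_F(\lambda)=\operatorname{Var}[F(y(X))]+\mathbb E\,V_F(\lambda(X),y(X)),$$
$$\Sigma_{\rm BT}(\lambda)=\operatorname{Var}[r(X)]+\mathbb E\,V_{\rm BT}(\lambda(X),r(X)).$$
The first terms agree when $r(x)=F(y(x))$. We can therefore compare the two analyses one prompt at a time.

**Research questions.**

1. What does a given score cost relative to BT? (Section 4)
2. Which score is cheapest, and what cost is unavoidable? (Section 5)
3. How should its labels be collected? (Section 6)

## 4 The price of a ranking score

### 4.1 Formulation

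Our benchmark is the precision that would be available if the fitted BT model were true.

**Definition 4.1.** For differentiable $F$, the *price* $\mathcal P(F,y)$ is the smallest $P$ with the following property. For every design $\lambda$ with connected support, some design $\lambda'$ satisfies
$$c(\lambda')\le P\,c(\lambda),\qquad V_F(\lambda',y)\preceq V_{\rm BT}(\lambda,F(y)).$$

The semidefinite order covers A-, D- and E-optimality and every individual contrast. To compute the price, we use the variance-stabilizing scale
$$z(t)=\arcsin(2\sigma(t)-1),\qquad z'(t)=\sqrt{\sigma'(t)}=\frac1{2\cosh(t/2)},$$
and the metric $d(y,y')=\max_p|z(y_p)-z(y'_p)|$. Win probabilities under $y$ and $y'$ differ by at most $d(y,y')/2$.

**Theorem 4.2 (Price formula).** *Let $D_{pq}=\partial z((BF)_p)/\partial z(y_q)$. Then*
$$\mathcal P(F,y)=\rho^2,\qquad\rho=\max_p\sum_q|D_{pq}|\sqrt{c_q/c_p}.$$
*A matching design is*
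$$\lambda'_q=\rho\sum_p\lambda_p|D_{pq}|\sqrt{c_p/c_q}.\tag{1}$$
*For equal costs and continuously differentiable $F$, the worst-case price $\sup_y\mathcal P(F,y)$ is the squared Lipschitz constant of $y\mapsto BF(y)$ in the metric $d$.*

*Proof.* See Appendix A.1.

**Interpretation.** A cheap BT-consistent score is a stable retraction of all preference matrices onto the BT model.

### 4.2 Why existing scores are expensive

Call a score *learnable with $N$ labels* if one adaptive procedure does the following for every $y$. It uses at most $N$ labels in expectation, and with probability at least $3/4$ it estimates all fitted win probabilities within $0.05$.

**Proposition 4.3.** *Let costs be equal.*

*(i) $F^{\rm LS}$ has infinite worst-case price and is not learnable with any finite number of labels.*

*(ii) $F^{\rm ML}$ has worst-case price at least $\lfloor K^2/4\rfloor$ and is not learnable with fewer than $K^2/2$ labels.*

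*Proof.* See Appendix A.2.

## 5 Optimal ranking scores

### 5.1 Overview

**Ordering the models.** Put $\beta=\ln(4K)$ and define
$$M_j(s)=\sum_{k=1}^K\sigma(\beta y_{jk}+s),\qquad m_j=M_j(0).$$
The count $m_j$ is a Borda score with all odds raised to the power $\beta$. This sharpening makes it insensitive to lopsided comparisons.

**Converting counts to ratings.** For $m\in(0,K)$, let
$$s_j(m)=M_j^{-1}(m),\qquad g_j(m)=M_j'(s_j(m)).$$
Under BT, all rows give the same function $g_j$, and integrating $1/(\beta g_j)$ converts counts into ratings. Outside BT the rows disagree, and row $j$ is unreliable far from its own count. We therefore cap each row and take the largest value:
$$G_j(m)=\min\{g_j(m),\,Ke^{-|s_j(m)|}\},\qquad G(m)=\max_jG_j(m).$$
The *sharpened Borda rating* $F^\star(y)\in\mathbb R_0^K$ is defined by
$$F^\star_j-F^\star_k=\frac1\beta\int_{m_k}^{m_j}\frac{dm}{G(m)}.\tag{2}$$

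### 5.2 Main results

**Theorem 5.1 (Stable extension of BT).** *The score $F^\star$ is symmetric and BT-consistent. For all $y,y'$,*
$$d\big(BF^\star(y),BF^\star(y')\big)\le8e\ln(4K)\,d(y,y').$$

*Proof.* See Appendix A.3.

**Interpretation.** The bound does not involve the spread of the ratings or the distance from BT. By the triangle inequality, the fit is within a factor $1+8e\beta$ of the best BT approximation in $d$. Since $F^\star$ orders models by $m_j$, winning a comparison more often never lowers a model's rank.

Debiased estimation needs a differentiable score. An arbitrarily small modification provides one.

**Theorem 5.2 (Upper bound on the price).** *For every $\varepsilon>0$, there is a smooth, symmetric, BT-consistent score $F$ with $\sup_y\|F(y)-F^\star(y)\|_\infty\le\varepsilon$ such that, for all $\Gamma\ge1$ and all costs in $[1,\Gamma]$,*
$$\mathcal P(F,y)\le484\,\Gamma\ln^2(4K)\quad\text{for every }y,\qquad\mathcal P(F,Br)\le9\,\Gamma\quad\text{for every }r.$$

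*Proof.* See Appendix A.4.

**Theorem 5.3 (Matching lower bounds).** *Let $F$ be BT-consistent.*

*(i) If $F$ is differentiable and costs are equal, then $\mathcal P(F,0)\ge(2-2/K)^2$.*

*For the remaining parts, let $K\ge2^{10}$ and $1\le\Gamma\le K$. Pairs containing model $K$ cost $\Gamma$, and all others cost $1$.*

*(ii) If $F$ is continuously differentiable, then $\sup_y\mathcal P(F,y)\ge\Gamma(\log_2K)^2/76^2$.*

*(iii) Let $F$ be arbitrary and $N\ge\Gamma^2(\log_2K)^2$. There is a pair $p$ such that every adaptive procedure of total cost at most $N$, with output $\hat z$, satisfies*
$$\sup_y\mathbb E_y\big[\hat z-z((BF(y))_p)\big]^2\ge\frac{\Gamma(\log_2K)^2}{216^2}\cdot\frac{c_p}N.$$

*Proof.* See Appendix A.5.

**Interpretation.** With equal costs, the optimal worst-case price is $\Theta(\log^2K)$. In the worst case over costs with ratio $\Gamma\le K$, it is $\Theta(\Gamma\log^2K)$. Under BT, labeling pair $p$ alone gives risk $O(c_p/N)$. Part (iii) thus shows that neither sequential sampling nor a nonsmooth score removes the factor. In the hard instances, only one model deviates from BT.

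## 6 Preference data acquisition

**Transferring a parametric policy.** Applying (1) at each prompt and taking expectations gives the following result.

**Corollary 6.1.** *Let $F$ and the costs be as in Theorem 5.2, and put $r(x)=F(y(x))$. For every policy $\lambda$ with connected support at each prompt, the policy (1) satisfies $\Sigma_F(\lambda')\preceq\Sigma_{\rm BT}(\lambda)$. It spends at most $484\,\Gamma\ln^2(4K)$ times as much at every prompt, and at most $9\,\Gamma$ times as much at prompts where BT holds.*

Like the policy of Frauen et al., this policy depends on the unknown preferences, and its guarantee concerns asymptotic covariance. We now remove both restrictions for a single preference matrix. That matrix can describe one prompt, or the prompt-averaged preferences if each label uses a fresh prompt.

**Labeling by sorting.** Run QuickSort with uniformly random pivots, and answer each comparison with a fresh label. Let $Q_{jk}(y)$ be the probability that $j$ finishes above $k$, and define
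$$F^{\rm Q}(y)=F^\star(\operatorname{logit}Q(y)).$$
After $n$ independent runs, let $W_{jk}$ count the runs that put $j$ above $k$. Define $\hat y$ by $z(\hat y_p)=(1-1/n)\arcsin(2W_p/n-1)$, and report $\hat r=F^\star(\hat y)$.

**Theorem 6.2 (Finite-sample leaderboards).** *The score $F^{\rm Q}$ is symmetric and BT-consistent. For every $y$, every $n\ge1$ and every $\alpha\in(0,1)$, the procedure uses at most $2nK\ln K$ labels in expectation. With probability at least $1-\alpha$,*
$$\max_{j,k}\big|\sigma(\hat r_j-\hat r_k)-\sigma(F^{\rm Q}_j-F^{\rm Q}_k)\big|\le44\ln(4K)\sqrt{\frac{\ln(K^2/\alpha)}n}.$$

*Proof.* See Appendix A.6.

**Interpretation.** At fixed confidence, $O(K\log^4K/\varepsilon^2)$ labels suffice. Even under BT, order $K/\varepsilon^2$ are needed: when all models tie, each must receive order $\varepsilon^{-2}$ labels to exclude a shift of order $\varepsilon$.

The two facts about QuickSort used here are known. It preserves BT win probabilities (Ailon, 2008), and it takes expected time $O(K\log K)$ on every tournament (Ailon and Mohri, 2008). Theorem 5.1 turns its output into stable ratings when BT fails.

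## 7 Discussion

**Limitations and future work.** Our constants are large, and we report no experiments. If all log-odds are at most $A$ in absolute value, Theorem 4.2 gives $F^{\rm LS}$ price at most $4\cosh^2(A/2)$ for equal costs. It therefore remains a reasonable choice for closely matched models.

Far from BT, a cheap score must sometimes compress rating gaps. Step 2 of Appendix A.5 shows why: otherwise, one deviating model would have to move too quickly through the leaderboard.

The smoothing in Theorem 5.2 does not control second derivatives. We do not know whether the logarithmic exponent in Theorem 6.2 is optimal. Ties, explicit position effects and dependent labels remain open.

**Conclusion.** With a suitable estimand, dropping the BT assumption costs a factor $\Theta(\log^2K)$ in labels in the worst case, and a constant factor where BT holds.

## References

- Ailon (2008). Reconciling real scores with binary comparisons: A new logistic based model for ranking. *NeurIPS*.
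- Ailon and Mohri (2008). An efficient reduction of ranking to classification. *COLT*.
- Aiyer and Shao (2026). How many repeated pairwise comparisons are needed for ranking under heterogeneity? arXiv:2610.10795.
- Bartal (1996). Probabilistic approximation of metric spaces and its algorithmic applications. *FOCS*.
- Beran (1977). Minimum Hellinger distance estimates for parametric models. *Ann. Statist.*
- Chiang et al. (2024). Chatbot Arena: An open platform for evaluating LLMs by human preference. *ICML*.
- Crump, Hotz, Imbens and Mitnik (2009). Dealing with limited overlap in estimation of average treatment effects. *Biometrika*.
- Dilworth, Kutzarova and Ostrovskii (2023). Cycle spaces: Invariant projections and applications to transportation cost. arXiv:2305.12582.
- Elfving (1952). Optimum allocation in linear regression theory. *Ann. Math. Statist.*
- Frauen, Deviyani, van der Schaar and Feuerriegel (2026). Nonparametric LLM evaluation from preference data. arXiv:2601.21816.
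- Goranci, Henzinger, Räcke, Sachdeva and Sricharan (2023). Electrical flows for polylogarithmic competitive oblivious routing. arXiv:2303.02491.
- Heckel, Shah, Ramchandran and Wainwright (2019). Active ranking from pairwise comparisons and when parametric assumptions do not help. *Ann. Statist.*
- Li and Li (2025). Efficient inference for covariate-adjusted Bradley–Terry model with covariate shift. Preprint.
- Sargent, Sun, Zhang and Liu (2026). Prediction-powered LLM ranking with adaptively collected human feedback. arXiv:2611.13186.
- *Single electrical routing is an optimal oblivious routing* (2026). arXiv:2612.36280.
- Vansteelandt and Dukes (2022). Assumption-lean inference for generalised linear model parameters. *JRSS B*.

## Appendix A. Theoretical results

### A.1 Proof of Theorem 4.2

Write $w_q=\sigma'(y_q)$ and $\hat w_p=\sigma'((BF(y))_p)$. Then $D_{pq}=\sqrt{\hat w_p/w_q}\;b_p^\top J_q$. Let $L=\sum_p\lambda_p\hat w_pb_pb_p^\top$.

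**Step 1: Sufficiency.** Fix $a\in\mathbb R_0^K$ and put $\xi_p=\lambda_p\sqrt{\hat w_p}\,b_p^\top L^+a$. With sums over the support of $\lambda$,
$$a=\sum_p\xi_p\sqrt{\hat w_p}\,b_p,\qquad a^\top L^+a=\sum_p\frac{\xi_p^2}{\lambda_p}.$$
The case $\rho=0$ is trivial. Otherwise, Cauchy–Schwarz and (1) give
$$\frac{(a^\top J_q)^2}{w_q}=\Big(\sum_p\xi_pD_{pq}\Big)^2\le\frac{\lambda'_q}{\rho}\sum_p\frac{\xi_p^2}{\lambda_p}|D_{pq}|\sqrt{c_q/c_p}.$$
In particular, $\lambda_q'=0$ implies $J_q=0$. Divide by $\lambda'_q$ and sum over the remaining $q$ to obtain $a^\top V_F(\lambda',y)a\le a^\top L^+a$. The cost satisfies
$$c(\lambda')=\rho\sum_p\lambda_pc_p\sum_q|D_{pq}|\sqrt{c_q/c_p}\le\rho^2c(\lambda).$$

**Step 2: Necessity.** Suppose $P$ has the property in Definition 4.1. Fix $p$, and take $\lambda_p=1$ and all other entries equal to $\epsilon$. Then $\hat w_pb_p^\top L^+b_p\le1$, so the matching design has $\sum_qD_{pq}^2/\lambda'_q\le1$. By Cauchy–Schwarz,
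$$\Big(\sum_q|D_{pq}|\sqrt{c_q}\Big)^2\le c(\lambda')\le P\,(c_p+O(\epsilon)).$$
Letting $\epsilon\to0$ and maximizing over $p$ gives $P\ge\rho^2$.

For equal costs, $\rho$ is the $\ell_\infty$ operator norm of $D$. The last claim follows because the $z$-coordinates range over a convex cube. ∎

### A.2 Proof of Proposition 4.3

Suppose two matrices have win probabilities within $\delta$ of each other. Runs with at most $N$ expected labels can then be coupled to differ with probability at most $N\delta$. If some fitted probability differs by more than $0.1$, learnability requires $N\delta\ge1/2$.

**(i)** For $k\ge3$, take $\mu_{1k}=a\epsilon$ and $\mu_{2k}=\epsilon$. Let all other pairs tie. As $\epsilon\to0$,
$$F^{\rm LS}_1-F^{\rm LS}_2\to(1-2/K)\ln a.$$
For $a=1$ and $a=e^3$, the limiting fitted probabilities are $1/2$ and at least $0.73$. Both $\delta$ and the $d$-distance between the two matrices tend to zero. This proves both claims.

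**(ii)** The score $F^{\rm ML}$ is smooth by the implicit function theorem. Take $\mu_{jk}=\epsilon$ for all $j<k$. Summing its defining equations over $j\le i$ gives
$$\sum_{j\le i<k}\sigma(F^{\rm ML}_j-F^{\rm ML}_k)=i(K-i)\epsilon.\tag{3}$$
As $\epsilon\to0$, all adjacent terms are $O(\epsilon)$, so nonadjacent terms are $O(\epsilon^2)$. Hence $\sigma(F^{\rm ML}_i-F^{\rm ML}_{i+1})\sim i(K-i)\epsilon$. Since $z(\operatorname{logit}u)+\pi/2\sim2\sqrt u$, comparing $\epsilon$ with $4\epsilon$ shows that the Lipschitz constant is at least $\sqrt{i(K-i)}$. Taking $i=\lfloor K/2\rfloor$ gives the price bound.

For $\epsilon=K^{-2}$ and this $i$, the right side of (3) is at least $2/9$. If all adjacent fitted odds were at most $0.15$, the left side would be at most $\sum_{l\ge1}l\,(0.15)^l<0.21$. So some adjacent fitted probability exceeds $0.13$. For $\epsilon=0.1K^{-2}$, equation (3) bounds all of them by $0.025$. The coupling bound with $\delta=K^{-2}$ gives $N\ge K^2/2$. ∎

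### A.3 Proof of Theorem 5.1

Symmetry is immediate. We use the inequalities $\sigma'(u)\le e^{-|u|}$ and $|\sigma''|\le\sigma'$. The functions $s_j$ and $g_j$ are smooth in $(m,y)$, so $G$ is positive and locally Lipschitz. Put
$$H_j=(G_j/K)^{1/\beta},\qquad H=\max_jH_j=(G/K)^{1/\beta}.$$

**Step 1: BT-consistency.** Let $y=Br$ and $M(t)=\sum_k\sigma(\beta(t-r_k))$. At $m=M(t)$, we have $s_j=\beta(t-r_j)$ and $g_j=M'(t)/\beta$ for every $j$.

If $r_j$ is a rating nearest to $t$, then $g_j\le Ke^{-|s_j|}$, so its cap is inactive. Therefore $G(M(t))=M'(t)/\beta$. Since $m_j=M(r_j)$, substituting $m=M(t)$ in (2) gives $r_j-r_k$.

**Step 2: Dependence on $m$.** Both $\ln M_j'(s)$ and $\ln(Ke^{-|s|})$ are $1$-Lipschitz in $s$, and $ds_j/dm=1/g_j$. Thus $|dG_j/dm|\le G_j/g_j\le1$ almost everywhere. It follows that $G$ is $1$-Lipschitz in $m$.

At $m=m_j$, we have $s_j=0$. Also $1/4\le g_j\le K/4$, where the lower bound comes from the term $k=j$. Hence
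$$G(m_j)\ge G_j(m_j)=g_j(m_j),\qquad H(m_j)\ge H_j(m_j)\ge(4K)^{-1/\beta}=1/e.\tag{4}$$

**Step 3: Dependence on $y$.** Move $y$ along a straight line in $z$-coordinates with unit speed in $d$, and denote derivatives by dots. Then
$$|\dot y_{jk}|\le2\cosh(y_{jk}/2)\le2e^{|y_{jk}|/2}.$$
Fix $j$ and $m$. Put $u_k=\beta y_{jk}+s_j$ and $\omega_k=\sigma'(u_k)/g_j$. These weights sum to one and satisfy $\sum_k\omega_ke^{|u_k|}\le K/g_j$. Using $\beta|y_{jk}|\le|s_j|+|u_k|$ and Jensen's inequality,
$$\sum_k\omega_k|\dot y_{jk}|\le2\Big(e^{|s_j|}\,\frac K{g_j}\Big)^{1/(2\beta)}\le\frac2{H_j}.\tag{5}$$
The last step holds because both $e^{|s_j|}$ and $K/g_j$ are at most $K/G_j$.

Differentiating $M_j(s_j)=m$ gives $\dot s_j=-\beta\sum_k\omega_k\dot y_{jk}$. Therefore
$$|\dot s_j|\le\frac{2\beta}{H_j},\qquad\frac{|\dot g_j|}{g_j}\le\sum_k\omega_k|\beta\dot y_{jk}+\dot s_j|\le\frac{4\beta}{H_j}.$$
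So $\ln G_j$ changes at rate at most $4\beta/H_j$, which means $|\dot H_j|\le4$ almost everywhere. For each fixed $m$, the maximum $H$ is thus $4$-Lipschitz along the line. In particular, the absolute difference quotients of $1/G$ have limit superior at most $4\beta/(HG)$ at every point.

**Step 4: Rating differences.** Fix a point on the line and two models with $T=F^\star_j-F^\star_k\ge0$. We bound the rate of change of (2) through its endpoints and its integrand.

At $m=m_j$, we have $\dot m_j=\beta g_j\sum_l\omega_l\dot y_{jl}$. By (4) and (5), the upper endpoint contributes at most $|\dot m_j|/(\beta G(m_j))\le2e$. The lower endpoint is bounded in the same way.

For the integrand, change variables to
$$t=\frac1\beta\int_{m_k}^m\frac{dm'}{G(m')}\in[0,T].$$
By Step 2, $|d\ln H/dt|=|dG/dm|\le1$. By (4), $H\ge1/e$ at both ends. Hence $1/H\le e^{1+\min(t,T-t)}$.

The difference quotients of $1/G$ are locally bounded, so the reverse Fatou lemma applies. Together with Step 3, it bounds every Dini derivative of $T$ in absolute value by
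$$4e+\int_0^T\frac{4\beta}H\,dt\le4e+8e\beta\,(e^{T/2}-1)\le8e\beta\cdot2\cosh(T/2).$$
Thus $z(T)$ changes at rate at most $8e\beta$. Integrating along the line proves the theorem. ∎

### A.4 Proof of Theorem 5.2

By Theorem 4.2, costs in $[1,\Gamma]$ increase the price by at most a factor $\Gamma$. We therefore assume equal costs. For a matrix $J$, define
$$\|J\|_{y,v}=\max_p\sum_q|(BJ)_{pq}|\,\frac{\cosh(y_q/2)}{\cosh((Bv)_p/2)}.$$
This is a seminorm in $J$ that is continuous in $(y,v)$, and $\mathcal P(F,y)=\|\nabla F(y)\|_{y,F(y)}^2$.

**Step 1: A linear score for each BT point.** We claim that for every $r$ there is a linear BT-consistent score $R$ with $\|R\|_{Br,r}<3$. The construction is a randomly shifted tree, in the spirit of Bartal (1996).

Place model $j$ at $r_j/2$. Partition the line into cells of width $h=4/5$ with a uniformly random offset. In each nonempty cell, choose a lowest model as its anchor. Join every other model to its anchor, and join consecutive anchors. Given $y$, take the centered vector whose differences equal $y$ on the edges of this tree. Let $Ry$ be its expectation over the offset. Then $R$ is linear and BT-consistent.

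Give an edge of span $u$ the length $\cosh u$. For two models at distance $t$, it suffices to show that their expected tree distance is less than $3\cosh t$.

Let $\xi$, uniform on $[0,h]$, be the distance from the lower model to the left end of its cell. Let $n$ count the cell boundaries between the two models, so $\mathbb En=t/h$. Reaching the lower model's anchor costs at most $\cosh\xi$. The remaining route is increasing, has at most $n+1$ edges, and spans at most $t+\xi$. Since $\cosh-1$ is superadditive on $[0,\infty)$, this route costs at most $n+\cosh(t+\xi)$. The expected total is at most
$$\frac th+\frac{\sinh h}h(1+\cosh t)+\frac{\cosh h-1}h\sinh t\le1.25t+1.111(1+\cosh t)+0.422\sinh t.$$
Using $1.25t\le0.46e^t$, the difference between $3\cosh t$ and this bound is at least
$$0.2735e^t+1.1555e^{-t}-1.111\ge2\sqrt{0.2735\cdot1.1555}-1.111>0.$$

**Step 2: Gluing.** Write $y=Br+u$, with $r\in\mathbb R_0^K$ and $u$ orthogonal to the range of $B$. Until the last step, all seminorms are taken at $(y,F^\star(y))$.

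By Step 1 and continuity, there are linear BT-consistent scores $R_i$ and a locally finite smooth partition of unity $(\psi_i)_{i\ge1}$ on $\mathbb R_0^K$ with compact supports, such that $\|R_i\|_{Br,r}<3$ on the support of $\psi_i$.

For $\epsilon_i\in(0,1)$, choose a smooth cutoff $\chi_i$ with values in $[0,1]$. It should equal one near $u=0$, vanish for $|u|\ge\epsilon_i$, and satisfy $|u||\nabla\chi_i|\le\epsilon_i$. A slowly varying function of $\ln|u|$ has these properties. Set
$$\tilde F(y)=F^\star(y)+\sum_i\psi_i(r)\chi_i(u)\big(R_iy-F^\star(y)\big).$$

The maps $R_i$ and $F^\star$ are locally Lipschitz and agree at $u=0$. On the support of the $i$th term, their difference is therefore at most $C_i|u|$, with $C_i$ independent of $\epsilon_i$. Almost everywhere, $\nabla\tilde F$ is a convex combination of $\nabla F^\star$ and the active $R_i$, plus terms from differentiating $\psi_i\chi_i$. The $i$th such term has seminorm at most $C_i'\epsilon_i$.

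Fix $\epsilon>0$. Choose $\epsilon_i$ so small that $\|R_i\|\le3$ on the support of the $i$th term, and so that this term and its derivative error are both at most $2^{-i}\epsilon$. By Theorem 5.1,
$$\|\tilde F-F^\star\|_\infty\le\epsilon,\qquad\|\nabla\tilde F\|\le8e\beta+\epsilon\quad\text{almost everywhere}.$$
On a neighborhood $U$ of the BT model, $\tilde F=\sum_i\psi_i(r)R_iy$ is smooth. At $u=0$ its value is $r$. Its Jacobian there is $\sum_i\psi_iR_i$, because $\sum_i\nabla\psi_i=0$. This Jacobian has seminorm below $3$.

**Step 3: Smoothing and symmetrizing.** Take a locally finite smooth partition of unity $(\phi_i)_{i\ge0}$ on $\mathbb R^{\mathcal E}$. Let $\phi_0$ be supported in $U$ and equal one near the BT model, and let the other supports be compact. Put
$$F=\phi_0\tilde F+\sum_{i\ge1}\phi_i\tilde F_i,$$
where $\tilde F_i$ is a mollification of $\tilde F$.

The Jacobian of $\tilde F_i$ is an average of nearby Jacobians of $\tilde F$. For a small enough radius, its seminorm on the support of $\phi_i$ is at most $8e\beta+2\epsilon$. Shrinking the radii further makes both $F-\tilde F$ and $\sum_{i\ge1}(\tilde F_i-\tilde F)\nabla\phi_i^\top$ at most $\epsilon$. Thus $\|F-F^\star\|_\infty\le2\epsilon$ and $\|\nabla F\|\le8e\beta+3\epsilon$, while $F=\tilde F$ near the model.

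Averaging over relabelings preserves these bounds and the bound $3$ on the model, because $F^\star$ is symmetric. Finally, replacing $F^\star(y)$ by $F(y)$ in the seminorm costs a factor of at most $e^{2\epsilon}$, and costs nothing on the model. Since $8e<22$, a small enough $\epsilon$ completes the proof. ∎

### A.5 Proof of Theorem 5.3

For (i), let $J=\nabla F(0)$, so that $D=BJ$. BT-consistency gives $DB=B$ and $\operatorname{tr}D=\operatorname{tr}(JB)=K-1$. All entries of $BB^\top-I$ lie in $\{-1,0,1\}$. Hence
$$(K-1)^2=\operatorname{tr}\big(D(BB^\top-I)\big)\le\binom K2\rho,$$
which gives $\rho\ge2-2/K$.

For (ii) and (iii), give models $j<K$ the ratings $3j$, up to centering. Let $y^0$ and $y^n$ be the BT matrices in which model $K$ has rating $0$ and $3K$, respectively. Let $y^0,\dots,y^n$ be equally spaced in $z$-coordinates. Only pairs containing $K$ move, each by at most $\pi/n$ per step.

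Put $r^i=F(y^i)$. For $n\ge\sqrt\Gamma\log_2K$ and $\eta=\log_2K/(24n)$, we claim that some step $i$ and pair $p$ satisfy
$$\big|z((Br^i)_p)-z((Br^{i-1})_p)\big|>\eta\sqrt{c_p}.\tag{6}$$

Suppose not. We use the following grouping. For $0<a\le\pi/8$, any $n$ steps of size at most $a$ can be split into at most $1+6na$ consecutive blocks, each of total size at most $\pi/8$. This applies to $a=\eta$ and to $a=\eta\sqrt\Gamma\le1/24$.

**Step 1: The first $K-1$ models cannot cluster quickly.** Let $\nu(r)$ be the largest number of these models in a closed interval of length $2$. Then $\nu(r^0)=1$.

Suppose their pairwise $z$-values differ by at most $\pi/8$ between $r$ and $r'$. Since $z(4)-z(2)>0.43>\pi/8$, a set of diameter at most $2$ under $r'$ has diameter at most $4$ under $r$. Hence $\nu(r')\le2\nu(r)$.

Grouping with $a=\eta$ gives at most $1+\frac14\log_2K$ blocks. Therefore $\nu(r^i)\le2K^{1/4}$ for every $i$.

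**Step 2: Model $K$ must pass all of them.** Now group with $a=\eta\sqrt\Gamma$. This gives at most $1+\frac14\sqrt K\log_2K$ blocks. For each $j<K$, the difference $r_K-r_j$ goes from negative to nonnegative during some block. Since $z(1)>0.48>\pi/8$, we have $|r_K-r_j|\le1$ at the start of that block.

Each block therefore accounts for at most $2K^{1/4}$ models, and
$$K-1\le2K^{1/4}\Big(1+\tfrac14\sqrt K\log_2K\Big).$$
This is false for $K\ge2^{10}$, which proves (6).

**Step 3: The price.** If the price is at most $P$ everywhere, Theorem 4.2 bounds the left side of (6) by $\sqrt{Pc_p}\,\pi/(n\sqrt\Gamma)$. Hence $\sqrt P\ge\sqrt\Gamma\log_2K/(24\pi)$, which proves (ii).

**Step 4: Adaptive procedures.** We apply Le Cam's two-point method. Take $n=\lceil2\sqrt{N/\Gamma}\rceil$, so that $\sqrt\Gamma\log_2K\le n\le3\sqrt{N/\Gamma}$. Choose $i$ and $p$ from (6).

Two Bernoulli laws at $z$-distance $\Delta$ have Hellinger affinity $\cos(\Delta/2)$. A procedure takes at most $\lfloor N/\Gamma\rfloor$ labels involving model $K$. All other labels have the same law under $y^{i-1}$ and $y^i$. Conditioning on internal randomness and using induction over the decision tree, the transcript affinity $A$ satisfies
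$$A\ge\cos\Big(\frac\pi{2n}\Big)^{\lfloor N/\Gamma\rfloor}\ge1-\frac{\pi^2}{32}>\frac23.$$

Let $\theta_0,\theta_1$ be the two targets and $R_0,R_1$ the two risks. Integrate $|\theta_0-\theta_1|\le|\hat z-\theta_0|+|\hat z-\theta_1|$ against the geometric mean of the transcript densities. Cauchy–Schwarz gives $A|\theta_0-\theta_1|\le\sqrt{R_0}+\sqrt{R_1}$. Therefore
$$\max(R_0,R_1)\ge\frac{c_p\eta^2}9\ge\frac{c_p\,\Gamma(\log_2K)^2}{216^2N}.\qquad∎$$

### A.6 Proof of Theorem 6.2

Symmetry is immediate. Steps 1 and 2 reprove the cited QuickSort facts in the form we need.

**Step 1: BT-consistency.** Condition on the stage at which $j$ and $k$ are separated, on the earlier history, and on the pivot. If the pivot is $j$ or $k$, the odds that $j$ goes above $k$ are $e^{y_{jk}}$. For another pivot $i$, they are
$$\frac{\mu_{ji}\mu_{ik}}{\mu_{ki}\mu_{ij}}=e^{y_{ji}+y_{ik}}.$$
Under BT, this also equals $e^{y_{jk}}$. Thus $\operatorname{logit}Q(Br)=Br$, and Theorem 5.1 gives $F^{\rm Q}(Br)=r$.

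**Step 2: Number of labels.** A run compares each pair at most once, so we may draw a tournament in advance. In a tournament on $m$ vertices, any $l$ vertices have total out-degree at least $\binom l2$, with equality for $l=m$. The out-degrees, and likewise the in-degrees, are therefore majorized by $(0,\dots,m-1)$.

The function $f(t)=2t\ln t$, with $f(0)=0$, is convex. By induction on $m$, the expected number of comparisons is at most
$$m-1+\frac2m\sum_{l=0}^{m-1}f(l)\le m-1+\frac2m\int_1^mf(t)\,dt\le f(m).$$

**Step 3: Accuracy.** Each $W_p$ is binomial with parameters $n$ and $Q_p$. Bernoulli laws at $z$-distance $\Delta$ have relative entropy at least $-2\ln\cos(\Delta/2)\ge\Delta^2/4$. The Chernoff bound gives
$$\mathbb P\big(|\arcsin(2W_p/n-1)-\arcsin(2Q_p-1)|>t\big)\le2e^{-nt^2/4}.$$
Take $t=2\sqrt{\ln(K^2/\alpha)/n}$ and apply a union bound over pairs. The factor $1-1/n$ in the definition of $\hat y$ adds at most $\pi/(2n)\le t$. Hence, with probability at least $1-\alpha$,
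$$d(\hat y,\operatorname{logit}Q(y))\le2t.$$
On this event, Theorem 5.1 gives $d(B\hat r,BF^{\rm Q}(y))\le44\beta t$. Win probabilities differ by at most half this amount, which is the stated bound. ∎
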